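# Networked Control and Mean Field Problems Beyond Diagonal Dominance: Sharp Logarithmic Limits on the $\mathcal H_2$ Value of Cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how much $n$ nonidentical, dynamically decoupled, scalar linear agents can save by cooperating, when the cost is the $\mathcal H_2$ norm of their deviations from the group average. Khatana, Wang, Voulgaris, Elia and Hovakimyan proved that selfish control is asymptotically optimal among $\alpha$-column diagonally dominant Youla parameters if $\alpha=o(\sqrt n)$. We show that no dominance is needed for uniformly bounded agents whose selfish optima respect the local gain bounds. The squared cost per agent then drops by at most $(2M^2\log\min\{\alpha,n\}+O(1))/n$, where $M$ bounds the selfish closed loops, and examples show that the factor $2$ is best possible. We also treat a 2-block problem that penalizes the control signals, with open-loop gains at most $\gamma$ and nominal closed loops bounded by $\gamma_h$. There, the largest total saving over ensembles of all sizes is $(\frac{8}{3\pi^2}+o(1))\gamma_h^2\log^3\gamma$ as $\gamma\to\infty$.

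## I. Introduction

A recurring question in networked control is how much performance is lost when agents do not communicate. In Mean Field (MF) social optimization the loss per agent typically vanishes as the population grows [2], and for identical linear quadratic agents even the total loss can be bounded independently of the population size [3]. Input-output methods give explicit answers for identical agents, both under a constraint on the average control [4] and under a cost on deviations from the average [5]. In the latter case it is asymptotically optimal for each agent to be *selfish*, that is, to regulate its own output using its own measurement.

Nonidentical agents are harder, since the problem no longer splits by symmetry. The work closest to ours is [1], which extends a result for uniformly bounded collective maps (reference [26] there). It proves asymptotic optimality of selfish control when the Youla parameter has bounded diagonal entries and is $\alpha$-column diagonally dominant with $\alpha=o(\sqrt n)$, and it suggests from simulations that this rate is tight. Its $\mathcal H_2$ argument shows that the energy $E$ of the average motion is $O(\alpha^2)$. Cooperation cannot save more than $E$, so the saving per agent is $O(\alpha^2/n)$.

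In this article we find how far these $\mathcal H_2$ results can be improved. Measured against the unconstrained selfish optimum, the saving is controlled by the *logarithm* of $E$. For scalar time-invariant agents with uniformly bounded factors, we prove the following.

1. Suppose that the selfish optima respect the local gain bounds and have closed-loop gain at most $M$. Then the total saving is at most $M^2(1+\log^+(E/M^2))$, which is sharp for every $E\ge M^2$. In the problem of [1] it is at most $2M^2\log\min\{\alpha,n\}+O(1)$ for all $1\le\alpha\le\infty$, and the factor $2$ is sharp (Theorems 1, 4 and 5).
2. Suppose only that the nominal closed loops have gain at most $1$. Then the worst-case total saving with average energy at most $E$ is asymptotic to $\log^3E/(3\pi^2)$ (Theorems 2 and 6).
3. In the 2-block problem of Section III, with the same normalization and open-loop gains at most $\gamma$, the worst-case total saving over all $n$ is asymptotic to $8\log^3\gamma/(3\pi^2)$ (Theorems 3 and 6).

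The upper bounds use matrix spectral factorization [6]. The idea of comparing two spectral factors through their determinants at the origin comes from the continuity theory of that factorization; see [7, Lemma 5.2] and [8, Proposition 2.1]. The constant $1/(3\pi^2)$ needs a refinement localized to small frequency sets, which we prove in Lemma 3. The examples use delays, interpolation by Blaschke products, and the classical logarithmic growth of the causal part of a square wave.

### A. Notations and Definitions

We use the $\lambda$-transform, so a *stable* system is a bounded analytic function on the unit disc with real coefficients. Auxiliary functions may have complex coefficients. An integral without limits is taken over the unit circle with normalized measure, and $|S|$ is the measure of a set $S$. For vectors, $|\cdot|$ is the Euclidean norm.

For a matrix function $X$, $\|X\|$ is the essential supremum of its largest singular value, and $\|X\|_2^2=\int\operatorname{tr}X^*X$. The projections of $L_2$ onto nonnegative and negative powers of $\lambda$ are $P_+$ and $P_-$. We write $\mathbf 1$ for the vector of ones, $e_j$ for a coordinate vector, and $\mathbf T=I-\frac1n\mathbf 1\mathbf 1^\top$. The symbol $[i=j]$ is $1$ if $i=j$ and $0$ otherwise. Logarithms are natural, and $\log^+=\max\{\log,0\}$.

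**Definition 1** ([1]). Fix local gain bounds $0<\gamma_j\le\gamma_Q$. The set $\mathcal Q^\alpha$ consists of the stable $n\times n$ systems $Q$ such that, for all $j$,
$$\|Q_{jj}\|\le\gamma_j,\qquad \sum_{i\ne j}\|Q_{ij}\|\le\alpha\|Q_{jj}\|.$$
For $\alpha=\infty$ the second condition is omitted. We take $1\le\alpha\le\infty$ and put $\beta:=\min\{\alpha,n\}$.

## II. Problem Setup

As in [1], agent $j$ has a scalar disturbance $w_j$, control $u_j$, measurement $y_j$ and regulated output $z_j$. The closed loops from $w$ to $z$, and from $w$ to the deviations of $z$ from its average, are
$$\Phi=H-UQV,\qquad \Psi=\mathbf T\Phi .$$
Here $H,U,V$ are stable and diagonal, and the Youla parameter $Q$ is a full stable matrix. Every such triple arises from a plant, for instance $z_j=H_jw_j-U_ju_j$, $y_j=V_jw_j$.

**Assumption 1.** For all $j$, $\|H_j\|\le\gamma_h$, $0<\|U_j\|\le\gamma_u$ and $0<\|V_j\|\le\gamma_v$.

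Put $C_0:=\gamma_h+\gamma_u\gamma_v\gamma_Q$. The social and individual costs compared in [1] are
$$\psi_2^o:=\inf_{Q\in\mathcal Q^\alpha}\frac{\|\Psi\|_2}{\sqrt n},\qquad \mu_2^o:=\inf_{Q\in\mathcal Q^\alpha}\frac{\|\Phi\|_2}{\sqrt n}.$$
We also need the total unconstrained selfish cost
$$J^s:=\sum_{j=1}^n\ \inf_{q\text{ stable}}\|H_j-U_jqV_j\|_2^2 .\tag{1}$$
For a stable $Q$, define its *saving* and the energy of its average motion by
$$\Gamma:=J^s-\|\Psi\|_2^2,\qquad E:=\big\|\tfrac1n\mathbf 1\mathbf 1^\top\Phi\big\|_2^2 .$$
Since $\|\Psi\|_2^2+E=\|\Phi\|_2^2\ge J^s$, we have $\Gamma\le E$, $\psi_2^o\le\mu_2^o$ and $n(\mu_2^o)^2\ge J^s$.

The first half of the next proof is the estimate of [1, Lemma 2].

**Lemma 1.** *Under Assumption 1, if $Q\in\mathcal Q^\alpha$ and $\Gamma\ge0$, then $E\le4C_0^2\beta^2$.*

*Proof.* Let $c_j=\frac1n\sum_i\Phi_{ij}$, so that $E=n\sum_j\|c_j\|_2^2$. If $\alpha<\infty$, then
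$$n\|c_j\|\le\gamma_h+(1+\alpha)\gamma_u\gamma_v\gamma_Q\le2\alpha C_0,$$
and so $E\le4C_0^2\alpha^2$.

For any $\alpha$, we have $c_j=\Phi_{jj}-\Psi_{jj}$, $\|\Phi_{jj}\|_2\le C_0$ and $\|\Psi\|_2^2\le J^s\le nC_0^2$. Hence $\sum_j\|c_j\|_2^2\le4nC_0^2$, and $E\le4C_0^2n^2$. ∎

We next isolate the part of $\Phi$ that no controller can change. Take real inner-outer factorizations $U_j=\theta_jU_j^o$ and $V_j=\nu_jV_j^o$, and define
$$\varphi_j=\bar\theta_j\bar\nu_jH_j,\quad f_j=P_-\varphi_j,\quad Y_{ij}=\bar\theta_i\bar\nu_j\Phi_{ij},\quad b=\tfrac1{\sqrt n}[\theta_1\ \cdots\ \theta_n].$$
Then $Y_{ij}=[i=j]\varphi_j-U_i^oQ_{ij}V_j^o$. By Beurling's theorem the polynomial multiples of an outer function are dense in $\mathcal H_2$, so the $j$th term of (1) is $\|f_j\|_2^2$. Thus
$$P_-Y=\operatorname{diag}(f_j),\quad J^s=\sum_j\|f_j\|_2^2,\quad E=\|bY\|_2^2,\quad \|\Psi\|_2^2=\|Y\|_2^2-E.\tag{2}$$

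We use the following form of the Wiener–Masani theorem [6], [8]. If a Hermitian matrix function satisfies $\delta I\preceq W\preceq I$ with $\delta>0$, then $W=A^*A$, where $A$ and $A^{-1}$ are bounded and analytic in the disc, and
$$2\log|\det A(0)|=\int\log\det W.$$
Multiplying on the left by a constant unitary matrix, we always take $A(0)$ upper triangular with positive diagonal.

Now let $b$ be any measurable row function with $|b|\le1$ and $|b_j|^2\le4/n$ for all $j$. This includes the row above and one needed in Section III. For $0<\delta\le1$, let $A_\delta$ be the factor of
$$W_\delta=I-(1-\delta)b^*b,$$
and define the weights
$$a_j^\delta:=2-2\operatorname{Re}(A_\delta)_{jj}.$$
They are nonnegative because $\|A_\delta\|\le1$. The next lemma shows that they control the saving, and that their total mass has a bound independent of $n$.

**Lemma 2.** *We have $\sum_j\int a_j^\delta\le\log(1/\delta)$. Moreover, every $Y\in L_2$ with $P_-Y=\operatorname{diag}(f_j)$ satisfies*
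$$\|Y\|_2^2-(1-\delta)\|bY\|_2^2\ \ge\ \sum_j\|f_j\|_2^2-\sum_j\int a_j^\delta|f_j|^2.\tag{3}$$

*Proof.* Write $A=A_\delta$. Since $1-t\le-\log t$ and $A(0)$ is triangular,
$$\sum_j\int a_j^\delta=2\sum_j\big(1-A_{jj}(0)\big)\le-2\log\det A(0).\tag{4}$$
The right side is at most $\log(1/\delta)$, because $\det W_\delta=1-(1-\delta)|b|^2\ge\delta$.

Let $F=\operatorname{diag}(f_j)$. The left side of (3) is $\|AY\|_2^2$, which is at least $2\operatorname{Re}\langle AY,F\rangle-\|F\|_2^2$. The function $A(Y-F)$ lies in $\mathcal H_2$ and is therefore orthogonal to $F$. Hence
$$\langle AY,F\rangle=\langle AF,F\rangle=\sum_j\int A_{jj}|f_j|^2,$$
which gives (3). ∎

By (2) and (3), every stable $Q$ satisfies
$$\Gamma\le\delta E+\sum_j\int a_j^\delta|f_j|^2\qquad(0<\delta\le1).\tag{5}$$

### A. Inactive Local Gain Bounds

The bounds $\gamma_j$ enter [1] as a regularization. We first consider the case in which they do not restrict the selfish design.

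**Assumption 2.** For all $j$, the $j$th infimum in (1) is attained at some $q_j$ with $\|q_j\|\le\gamma_j$.

Under this assumption, let $M\in(0,C_0]$ be any number with $\|H_j-U_jq_jV_j\|\le M$ for all $j$. The value $M=C_0$ is always allowed.

**Theorem 1.** *Under Assumptions 1 and 2, every stable $Q$ satisfies*
$$\Gamma\le M^2\Big(1+\log^+\frac{E}{M^2}\Big).\tag{6}$$
*Consequently, for all $n$ and all $1\le\alpha\le\infty$,*
$$0\le(\mu_2^o)^2-(\psi_2^o)^2\le\frac{M^2}{n}\Big(1+2\log\frac{2C_0\beta}{M}\Big).\tag{7}$$

*Proof.* The function $\bar\theta_j\bar\nu_j(H_j-U_jq_jV_j)$ has projection $f_j$ under $P_-$ and has norm $\|f_j\|_2$. It therefore equals $f_j$, and $|f_j|\le M$. By (5) and Lemma 2,
$$\Gamma\le\delta E+M^2\log(1/\delta).$$
The choice $\delta=\min\{1,M^2/E\}$ proves (6).

Since $\operatorname{diag}(q_j)\in\mathcal Q^\alpha$, we have $n(\mu_2^o)^2=J^s$. The middle term of (7) is thus the supremum of $\Gamma/n$ over $\mathcal Q^\alpha$, and (7) follows from (6) and Lemma 1. ∎

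**Remark 1.** Assumption 2 holds for uniformly nonsingular ensembles once the $\gamma_j$ exceed a fixed constant. Specifically, let $H_j,U_j,V_j$ be analytic and uniformly bounded on a common disc of radius greater than $1$, and let $|U_jV_j|$ be uniformly bounded below on the unit circle. The inner factors are then Blaschke products of bounded degree, with zeros in a fixed compact subset of the unit disc. So the $\varphi_j$ are analytic and uniformly bounded on a fixed annulus around the circle, and the minimizers $q_j=P_+\varphi_j/(U_j^oV_j^o)$ are uniformly bounded.

**Remark 2.** Assumption 2 cannot be dropped from (7). If $H=U=V=I$ and $\gamma_j=\frac12$, then $\mu_2^o=\frac12$, while $Q=I-\frac12\mathbf 1\mathbf 1^\top\in\mathcal Q^n$ gives $\Psi=0$.

The result is also specific to $\mathcal H_2$. Take $H_1=1+\lambda$ and $U_1=\lambda$, with all other factors and all $\gamma_j$ equal to $1$. The selfish optimum $Q=I$ has $\|\Phi\|=1$, but setting $Q_{i1}=-1$ for $i>1$ gives $\Psi=0$.

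### B. General Case

Without Assumption 2 the functions $f_j$ may be unbounded, although they are large only on small sets. We show that the weights cannot put all their mass on such sets.

**Lemma 3.** *Let $0<\sigma\le1$ and $|S_j|\le\sigma$ for all $j$. Put $m=\sum_j\int_{S_j}a_j^\delta$. Then $m\le4\sqrt{\sigma/\delta}$. If $\sigma\ge\delta$, then also*
$$m\le\big(\sqrt{\log(\sigma/\delta)}+2\big)^2.$$

*Proof.* Write $A=A_\delta$. From $A^*A=W_\delta$ we get
$$A^{-1}-A^*=(1-\delta)\,b^*(bA^{-1}).$$
Since $|b_j|^2\le4/n$ and $|bA^{-1}|^2\le1/\delta$, the diagonal entries satisfy
$$\sum_j\big\|(A^{-1})_{jj}-\overline{A_{jj}}\big\|_2^2\le\frac4{n\delta}.$$
The negative Fourier coefficients of $(A^{-1})_{jj}-\overline{A_{jj}}$ are those of $-\overline{A_{jj}}$. By triangularity, its constant coefficient is $1/t-t$, where $t=A_{jj}(0)\in(0,1]$. As $1/t-t\ge1-t$, it follows that $\sum_j\|1-A_{jj}\|_2^2\le4/(n\delta)$. Since $a_j^\delta\le2|1-A_{jj}|$, the Cauchy–Schwarz inequality gives
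$$m\le2\sqrt{n\sigma}\,\sqrt{4/(n\delta)}=4\sqrt{\sigma/\delta}.$$

Now let $\sigma\ge\delta$. For a contraction $X$, put $d_j(X)=(2-2\operatorname{Re}X_{jj})^{1/2}$. Both $|(I-X)e_j|$ and $|(I-X)^*e_j|$ are at most $d_j(X)$. For contractions $X$ and $Z$, the identity
$$I-XZ=(I-X)+(I-Z)-(I-X)(I-Z)$$
therefore gives
$$d_j(XZ)\le d_j(X)+d_j(Z).\tag{8}$$

Let $C=A_\delta A_\sigma^{-1}$. It is analytic, and it is a contraction because $W_\delta\preceq W_\sigma$. The matrix $C(0)$ is upper triangular with positive diagonal, so the argument in (4) gives
$$\sum_j\int d_j(C)^2\le\int\log\frac{1-(1-\sigma)|b|^2}{1-(1-\delta)|b|^2}\le\log\frac\sigma\delta.$$
The first part of the proof, with $\sigma$ in place of $\delta$, gives $\sum_j\int_{S_j}d_j(A_\sigma)^2\le4$. Apply (8) to $A_\delta=CA_\sigma$ and use Minkowski's inequality. ∎

**Lemma 4.** *There is a universal nondecreasing function $\Omega$ on $[0,\infty)$, with*
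$$\Omega(\ell)=(1+o(1))\frac{\ell^3}{3\pi^2}\qquad(\ell\to\infty),$$
*such that the following holds. If $f_j=P_-\varphi_j$ and $|\varphi_j|\le\gamma_h$ for all $j$, then*
$$\sum_j\int a_j^\delta|f_j|^2\le\gamma_h^2\,\Omega\big(\log(1/\delta)\big).$$

*Proof.* By scaling, let $\gamma_h=1$. We use Zygmund's inequality [9, Ch. III, §1]: if $u$ is real, $|u|\le1$ and $0<p<\pi/2$, then its conjugate function satisfies $\int e^{p|\tilde u|}\le2/\cos p$.

For complex $\varphi$ with $|\varphi|\le1$, we have $P_-\varphi=\frac12(\varphi-\int\varphi-\jmath\tilde\varphi)$, so $|P_-\varphi|\le1+|\tilde\varphi|/2$. As $\zeta$ ranges over the $N$th roots of unity, $N\ge3$,
$$|\tilde\varphi|\cos(\pi/N)\le\max_\zeta\operatorname{Re}(\zeta\tilde\varphi),$$
and $\operatorname{Re}(\zeta\tilde\varphi)$ is the conjugate function of $\operatorname{Re}(\zeta\varphi)$. Markov's inequality now yields
$$\big|\{|P_-\varphi|>t\}\big|\le\frac{2N}{\cos p}\,e^{-2p\cos(\pi/N)(t-1)}.$$
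Thus for each $0<\kappa<\pi$ there is a constant $t_\kappa\ge0$ with $|\{|f_j|>t\}|\le e^{-\kappa(t-t_\kappa)}$ for all $t\ge t_\kappa$.

Let $\ell=\log(1/\delta)$ and $m(t)=\sum_j\int_{\{|f_j|>t\}}a_j^\delta$. The sum to be bounded equals $\int_0^\infty2t\,m(t)\,dt$. For $t\le t_\kappa$, use $m(t)\le\ell$. For $t=t_\kappa+x/\kappa$, use Lemma 3 with $\sigma=e^{-x}$. The sum is then at most
$$t_\kappa^2\ell+\frac2\kappa\int_0^\ell\Big(t_\kappa+\frac x\kappa\Big)\big(\sqrt{\ell-x}+2\big)^2dx+\frac8\kappa\int_\ell^\infty\Big(t_\kappa+\frac x\kappa\Big)e^{(\ell-x)/2}dx .$$
Since $\int_0^\ell2x(\ell-x)\,dx=\ell^3/3$, this is at most
$$\frac{\ell^3}{3\kappa^2}+C_\kappa(1+\ell^{5/2})$$
for some $C_\kappa\ge0$. Define $\Omega(\ell)$ as the infimum of this expression over $0<\kappa<\pi$. ∎

**Theorem 2.** *Under Assumption 1, every stable $Q$ satisfies*
$$\Gamma\le\gamma_h^2\Big[1+\Omega\Big(\log^+\frac E{\gamma_h^2}\Big)\Big].\tag{9}$$
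*Consequently, for all $1\le\alpha\le\infty$,*
$$(\psi_2^o)^2\ge\frac{J^s}n-\frac{\gamma_h^2}{n}\Big[1+\Omega\Big(2\log\frac{2C_0\beta}{\gamma_h}\Big)\Big].\tag{10}$$

*Proof.* Apply Lemma 4 in (5) with $\delta=\min\{1,\gamma_h^2/E\}$ to obtain (9). Then Lemma 1 gives (10). ∎

**Remark 3.** By (10), for every $\alpha$,
$$(\mu_2^o)^2-(\psi_2^o)^2\le\big[(\mu_2^o)^2-J^s/n\big]+O(\log^3n/n).$$
The bracket is the loss that the local gain bounds impose on selfish agents. In the limit, cooperation can recover at most this loss. Whenever it tends to zero, the limit in [1, Theorem 2] holds without any dominance condition.

## III. 2-Block Problems

We now remove all constraints on $Q$ and penalize a second scalar output $\xi_j$ of each agent, typically $\xi_j=u_j$. The disturbance and the measurement are the same as before, so the closed loop from $w$ to $\xi$ has the same right factor:
$$\Xi=H_\xi-U_\xi QV,\tag{11}$$
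with $H_\xi$ and $U_\xi$ stable and diagonal. If the $V_j$ are all-pass, the choice $H_\xi=0$, $U_\xi=-I$ gives the penalty $\|Q\|_2$ of [1, Theorem 4]. We make no claim about the penalty $\|Q\|_2$ for other $V_j$.

**Assumption 3.** No $U_j$ or $V_j$ vanishes identically, and on the unit circle
$$|H_j|^2+|H_{\xi j}|^2\le\gamma_h^2,\qquad |U_j|\le\gamma|U_{\xi j}|.$$

For $\xi=u$, the last inequality bounds the open-loop frequency response from $u_j$ to $z_j$ by $\gamma$. Define the total selfish cost and the total saving by
$$J_\xi^s:=\inf_{Q\text{ stable, diagonal}}\big(\|\Phi\|_2^2+\|\Xi\|_2^2\big),\qquad \Gamma_\xi:=J_\xi^s-\inf_{Q\text{ stable}}\big(\|\Psi\|_2^2+\|\Xi\|_2^2\big).$$

**Theorem 3.** *For the penalty (11), under Assumption 3 and for every $n$,*
$$0\le\Gamma_\xi\le\gamma_h^2\big[2+\Omega(\log(2+2\gamma^2))\big].\tag{12}$$
*As $\gamma\to\infty$, the right side is $(\frac8{3\pi^2}+o(1))\gamma_h^2\log^3\gamma$.*

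*Proof.* The lower bound follows from $\|\Psi\|_2\le\|\Phi\|_2$.

For the upper bound, let $D_j$ be outer with $|D_j|^2=|U_j|^2+|U_{\xi j}|^2$. In this proof put $\theta_j=U_j/D_j$ and $\tau_j=U_{\xi j}/D_j$. Then $|\theta_j|^2+|\tau_j|^2=1$ and $|\tau_j|^2\ge1/(1+\gamma^2)$. Define $Y$ by the unitary transformation
$$\bar\nu_j\begin{bmatrix}\bar\theta_i&\bar\tau_i\\ \tau_i&-\theta_i\end{bmatrix}\begin{bmatrix}\Phi_{ij}\\ \Xi_{ij}\end{bmatrix}=\begin{bmatrix}Y_{ij}\\ [i=j]\,\chi_j\end{bmatrix}.$$
Here $Y_{ij}=[i=j]\varphi_j-D_iQ_{ij}V_j^o$, and the functions
$$\varphi_j=\bar\nu_j(\bar\theta_jH_j+\bar\tau_jH_{\xi j}),\qquad \chi_j=\bar\nu_j(\tau_jH_j-\theta_jH_{\xi j})$$
are bounded by $\gamma_h$. With $f_j=P_-\varphi_j$ we obtain, as in (2),
$$P_-Y=\operatorname{diag}(f_j),\qquad J_\xi^s=\sum_j\big(\|\chi_j\|_2^2+\|f_j\|_2^2\big).$$

Inverting the transformation gives $\bar\nu_j\Phi_{ij}=\theta_iY_{ij}+[i=j]\bar\tau_j\chi_j$. Let $b_0$ and $g$ be the rows with entries $\theta_j/\sqrt n$ and $\bar\tau_j\chi_j/\sqrt n$. Then
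$$\|\Psi\|_2^2+\|\Xi\|_2^2=\sum_j\|\chi_j\|_2^2+\|Y\|_2^2-\|b_0Y+g\|_2^2.\tag{13}$$

Set $\delta=1/(2+2\gamma^2)$ and $\epsilon=1-|b_0|^2=\frac1n\sum_j|\tau_j|^2$. Pointwise, $2\delta\le\epsilon\le1$ and $|g|^2\le\gamma_h^2\epsilon$. By convexity,
$$|b_0Y+g|^2\le\frac{|b_0Y|^2}{1-\epsilon/2}+\frac{2|g|^2}{\epsilon}\le(1-\delta)|bY|^2+2\gamma_h^2,$$
where $b=b_0/\sqrt{(1-\delta)(1-\epsilon/2)}$. This row satisfies
$$|b|^2\le\frac{1-\epsilon}{(1-\epsilon/2)^2}\le1,\qquad |b_j|^2\le\frac4n.$$
By Lemmas 2 and 4, the cost (13) is therefore at least $J_\xi^s-\gamma_h^2\Omega(\log(1/\delta))-2\gamma_h^2$. ∎

## IV. Case Study

We construct three families of agents which show that (6), (7), (9) and (12) are sharp. The first is one fixed sequence of agents. In the other two, the agents depend on the size of the ensemble.

### A. Agents with Different Delays

**Theorem 4.** *Let $H_j=(1+\lambda)\lambda^j$, $U_j=\lambda^j$, $V_j=\lambda$ and $\gamma_j=1$. Then Assumptions 1 and 2 hold with $M=1$, and:*

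*(a) For every $E_0\ge1$ there are stable parameters with $E\to E_0$ and $\Gamma\to1+\log E_0$ as $n\to\infty$.*

*(b) For all $n$ and $1\le\alpha\le\infty$, we have $(\mu_2^o)^2-(\psi_2^o)^2\ge\frac1n\log(\beta/2)$.*

*Proof.* The selfish minimizer is $q_j=1$, with closed loop $\lambda^j$, so $J^s=n$. For $0\le\delta\le1$, put
$$\eta=1-\delta,\qquad x_j=\frac{j-1}n,\qquad t_j=\frac{\eta}{n(1-\eta x_j)}.$$
Let $Q_{jj}=1$, $Q_{ij}=-t_j\lambda^{j-i-1}$ for $i<j$, and $Q_{ij}=0$ for $i>j$. Column $j$ of $\Phi$ is then
$$\lambda^j(t_j,\dots,t_j,1,0,\dots,0)^\top,$$
so faster agents imitate slower ones. Its entries sum to $\lambda^j/(1-\eta x_j)$. Hence
$$E=\frac1n\sum_j\frac1{(1-\eta x_j)^2},\qquad \Gamma=E-\sum_j(j-1)t_j^2=\frac1n\sum_j\frac{1-\eta^2x_j}{(1-\eta x_j)^2}.$$

For (a), take $\delta=1/E_0$. Since $1-\eta^2x=\delta+\eta(1-\eta x)$, these Riemann sums converge to $1/\delta$ and $1+\log(1/\delta)$.

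For (b), take $\delta=1/(1+\alpha)$. The off-diagonal column sums of $Q$ are $\eta x_j/(1-\eta x_j)\le\alpha$, so $Q\in\mathcal Q^\alpha$. Finally,
$$\Gamma\ge\sum_j\frac1{n-\eta(j-1)}\ge\sum_{k=1}^n\frac1{n\delta+k}\ge\log\frac1{\delta+1/n}\ge\log\frac\beta2.\qquad∎$$

**Remark 4.** In this example every diagonal $Q$ has $\|\Psi\|_2^2=(1-\frac1n)\|\Phi\|_2^2\ge n-1$, and so $\Gamma\le1$. No diagonal parameter is therefore exactly optimal once $\beta>2e$. The last assertion of [1, Theorem 2], on optimality for large $n$, has to be read asymptotically.

### B. Agents with Different Nonminimum Phase Zeros

The remaining examples share one construction. Let $B$ be a finite Blaschke product with real coefficients whose zeros $z_1,\bar z_1,\dots,z_R,\bar z_R$ are simple and nonreal. Put
$$\Theta_k=\frac{(\lambda-z_k)(\lambda-\bar z_k)}{(1-\bar z_k\lambda)(1-z_k\lambda)},\qquad \Delta_k=(1-|z_k|^2)|B'(z_k)|.$$
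Fix a delay $d$ and functions $L_k$ such that $\lambda^dL_k$ is stable. The ensemble has $n_k\ge1$ agents of *type* $k$, each with
$$H_j=\lambda^dL_k,\qquad U_j=\Theta_k,\qquad V_j=\lambda^d.$$

Let $h_k=P_+L_k$, and let $p_k$ be its orthogonal projection onto
$$\mathcal H_2\ominus\Theta_k\mathcal H_2=\operatorname{span}\Big\{\frac1{1-\bar z_k\lambda},\ \frac1{1-z_k\lambda}\Big\}.$$
Then $h_k=p_k+\Theta_kq_k$ with $p_k$ and $q_k$ stable. The selfish minimizer for type $k$ is $q_k$, and its cost is $\|P_-L_k\|_2^2+\|p_k\|_2^2$.

**Lemma 5.** *There is a stable $Q$ with $\Gamma\ge\sum_k\|p_k\|_2^2$ and*
$$E\le\max_k\|L_k\|^2+\sum_k\frac{4n}{n_k}\,\frac{(1-|z_k|^2)|h_k(z_k)|^2}{\Delta_k^2}.\tag{14}$$
*For every $i$ and every $j$ of type $k$, it satisfies*
$$\big\|Q_{ij}-[i=j]q_k\big\|\le\frac1{n_k}\Big(\frac{4|h_k(z_k)|}{\Delta_k}+\|p_k\|\Big).\tag{15}$$

*Proof.* The stable function
$$g_k(\lambda)=\sum_{z\in\{z_k,\bar z_k\}}\frac{h_k(z)B(\lambda)}{B'(z)(\lambda-z)}$$
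agrees with $h_k$, and hence with $p_k$, at $z_k$ and $\bar z_k$. It vanishes at the other zeros of $B$. Since $|B|=1$ on the circle,
$$\|g_k\|\le\frac{4|h_k(z_k)|}{\Delta_k},\qquad \|g_k\|_2^2\le\frac{4(1-|z_k|^2)|h_k(z_k)|^2}{\Delta_k^2}.$$

For $i$ of type $l$ and $j$ of type $k$, set
$$Q_{ij}=[i=j]\,q_k-\frac{g_k-[l=k]\,p_k}{n_k\Theta_l}.$$
The numerator vanishes at the zeros of $\Theta_l$, so $Q$ is stable, and (15) follows.

Let $\mathbf 1_k$ be the indicator vector of type $k$. For $j$ of that type,
$$\lambda^{-d}\Phi e_j=(P_-L_k)\,e_j+p_k\Big(e_j-\frac{\mathbf 1_k}{n_k}\Big)+\frac{g_k}{n_k}\mathbf 1.$$
The projection $\mathbf T$ removes the last term, and the first two terms are orthogonal. Therefore
$$\|\Psi e_j\|_2^2\le\|P_-L_k\|_2^2+\Big(1-\frac1{n_k}\Big)\|p_k\|_2^2,$$
and summing over $j$ gives the bound on $\Gamma$.

The entries of $\lambda^{-d}\Phi e_j$ have average $P_-L_k/n+g_k/n_k$, which is again an orthogonal sum. This gives (14). ∎

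We place the zeros on rings. For even $D$ and $0<\rho<1$, let
$$B_{D,\rho}=\frac{\lambda^D+\rho}{1+\rho\lambda^D}.$$
Its zeros have modulus $r=\rho^{1/D}$. Their arguments are the odd multiples of $\pi/D$, so none is real. At each zero $z$,
$$(1-r^2)|B_{D,\rho}'(z)|=\frac{D(1-r^2)r^{D-1}}{1-r^{2D}}\ge r^{D-1}\ge\rho.\tag{16}$$

**Theorem 5.** *There are absolute constants $\beta_0$ and $C$ with the following property. For all $n$ and $\alpha$ with $\beta\ge\beta_0$, some ensemble of $n$ agents satisfies Assumptions 1 and 2 with $\gamma_h=\gamma_j=2$ and $\gamma_u=\gamma_v=M=1$, and has*
$$(\mu_2^o)^2-(\psi_2^o)^2\ge\frac{2\log\beta-4\log\log\beta-C}{n}.$$

*Proof.* Let $R=\lceil\log^2\beta\rceil$ and $\rho=24R/\beta$. For large $\beta$ we have $\rho<1$ and $R\le n$. Take
$$B=B_{2R,\rho},\qquad d=1,\qquad L_k=\lambda^{-1}(1+\lambda)\Theta_k,$$
and divide the agents among the types so that $n_k\ge n/(2R)$.

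Since $\Theta_k(0)=r^2$, we have $p_k=(\Theta_k-r^2)/\lambda$ and $q_k=1$. The selfish closed loop is $\Theta_k$, so $M=1$. Also
$$\|p_k\|_2^2=1-r^4,\qquad \|p_k\|\le2,\qquad |h_k(z_k)|=r\le1.$$

By (15) and (16), the parameter of Lemma 5 satisfies
$$\big\|Q_{ij}-[i=j]\big\|\le\frac{12R}{\rho n}=\frac\beta{2n}\le\frac12.$$
Thus $\frac12\le\|Q_{jj}\|\le\frac32$, and each off-diagonal column sum is at most $\beta/2\le\alpha\|Q_{jj}\|$. So $Q\in\mathcal Q^\alpha$.

Put $s=2\log(1/\rho)\le2\log\beta$, so that $r^4=e^{-s/R}$. Then
$$\Gamma\ge R(1-e^{-s/R})\ge s-\frac{s^2}{2R}\ge2\log\beta-2\log(24R)-2.\qquad∎$$

### C. Nested Rings and the Cubic Law

We now use several rings. Each agent's disturbance passes through a filter that changes sign sharply at the frequency of that agent's zero.

**Theorem 6.** *(a) For all large $\ell$ there are an ensemble and a stable $Q$ with $\|H_j\|\le1$, all-pass $U_j$ and $V_j$, $n\le e^\ell$, $E\le e^\ell$, and*
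$$\Gamma\ge(1-o(1))\frac{\ell^3}{3\pi^2}.$$

*(b) As $\gamma\to\infty$, the supremum of $\Gamma_\xi$ over all $n$ and all ensembles satisfying Assumption 3 is*
$$\Big(\frac{8}{3\pi^2}+o(1)\Big)\gamma_h^2\log^3\gamma.$$

*Proof.* (a) Fix $K\ge1$, and let $N\ge16$ be even. Put $s=\log N$ and $\rho=N^{-1/2}$. Until the last step, limits are taken as $N\to\infty$ with $K$ fixed. Let
$$B=\prod_{y=1}^KB_{N^y,\rho}.$$
Ring $y$ carries $N^y/2$ types, and its radius satisfies $r_y^2=e^{-s/N^y}$. Thus $1-r_y^2$ is at most $s/N^y$ and is asymptotic to it. Give each type on ring $y$ exactly $2N^{K-y}$ agents, so that $n=KN^K$.

*The filters.* Write $z_k=re^{\jmath\omega}$ with $0<\omega<\pi$. Let $L_k$ be the Fejér mean of order $d$ of the square wave
$$e^{\jmath x}\mapsto\operatorname{sgn}(\cos x-\cos\omega).$$
Then $\|L_k\|\le1$, and $\lambda^dL_k$ is a real polynomial. The square wave has Fourier coefficients $2\sin(m\omega)/(\pi m)$ for $m\ne0$. Therefore
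$$|h_k(z_k)|\le1+\frac2\pi\log\frac1{1-r}=O(s).\tag{17}$$
Moreover, as $d\to\infty$,
$$\operatorname{Im}h_k(z_k)\to\frac2\pi\sum_{m\ge1}\frac{r^m\sin^2(m\omega)}m=\frac1\pi\log\frac{|1-re^{2\jmath\omega}|}{1-r}.\tag{18}$$
Choose $d$ so large that the error in (18) is at most $1$ for every type.

*The average motion.* Let $z_k$ lie on ring $y$, and let $y'\ne y$. Then
$$|B_{N^{y'},\rho}(z_k)|\ge\tfrac12\big|\rho^{N^{y'-y}}-\rho\big|.$$
For $y'>y$ this is at least $\rho/4$. For $y'<y$ it is at least $1/4$, because $\rho^{1/N}\ge3/4$ and $\rho\le1/4$. Together with (16), this gives
$$\Delta_k\ge4^{-K}\rho^{K-y+1}.$$
On ring $y$ we have $n/n_k=KN^y/2$. By (14) and (17),
$$E\le1+\sum_{y=1}^K\frac{N^y}2\cdot2KN^y\cdot\frac s{N^y}\cdot16^KN^{K-y+1}\cdot O(s^2)=O(s^3N^{K+1}).$$
Hence both $n$ and $E$ are at most $N^{K+2}$ for large $N$.

*The saving.* A fraction $1-o(1)$ of the types on ring $y$ have $\sin\omega\ge1/s$. For these types $|1-re^{2\jmath\omega}|\ge2\sqrt r/s$ and $1-r\le s/N^y$, so (18) gives
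$$|h_k(z_k)|\ge(1-o(1))\frac{ys}{\pi}.$$
Consider the two unit vectors $\sqrt{1-r^2}/(1-\bar z\lambda)$ with $z\in\{z_k,\bar z_k\}$. Their inner product has modulus
$$\frac{1-r^2}{|1-z_k^2|}\le\frac{s^2}{2rN}=o(1).$$
Each has inner product of modulus $\sqrt{1-r^2}\,|h_k(z_k)|$ with $p_k$. It follows that
$$\|p_k\|_2^2\ge(2-o(1))(1-r^2)|h_k(z_k)|^2\ge(2-o(1))\frac{y^2s^3}{\pi^2N^y}.$$
Summing over these types and over the rings, Lemma 5 yields
$$\Gamma\ge(1-o(1))\frac{s^3}{\pi^2}\sum_{y=1}^Ky^2\ge(1-o(1))\frac{(Ks)^3}{3\pi^2}.$$

Given $\ell$, take the largest even $N$ with $N^{K+2}\le e^\ell$. Then $Ks\sim K\ell/(K+2)$. Since $K$ is arbitrary, (a) follows.

(b) The upper bound is Theorem 3. For the lower bound, scale so that $\gamma_h=1$ and apply (a) with $\ell=2\log\gamma$. Replace $U$ by $\gamma U$ and $Q$ by $Q/\gamma$, and set $H_\xi=0$ and $U_\xi=-I$. Then Assumption 3 holds, $\Phi$ is unchanged, and $J_\xi^s\ge J^s$.

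Since $\Gamma\ge0$ for large $\gamma$, we have $\|\Phi\|_2^2\le J^s+E\le n+E$. The original $U$ and $V$ are all-pass, so
$$\|\Xi\|_2=\frac{\|H-\Phi\|_2}{\gamma}\le\frac{\sqrt n+\sqrt{n+E}}{\gamma}\le1+\sqrt2.$$
Therefore
$$\Gamma_\xi\ge\Gamma-6\ge(1-o(1))\frac{(2\log\gamma)^3}{3\pi^2}.\qquad∎$$

## V. Concluding Remarks

We determined the worst-case $\mathcal H_2$ value of cooperation for nonidentical scalar agents coupled through a deviation-from-average cost. For uniformly bounded agents whose selfish optima respect the local gain bounds, the dominance condition of [1] can be removed. The worst-case gap in squared cost per agent is then asymptotic to $2M^2\log\min\{\alpha,n\}/n$. In the 2-block problem (11), the worst-case total gap over all population sizes is asymptotic to $\frac8{3\pi^2}\gamma_h^2\log^3\gamma$. The best constant in (10), and the corresponding laws for multivariable agents, are not determined here.
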